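# On the information in the minimizing point of the incorrectly centered empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a continuous distribution function $F_0$ and a sample size $n\ge2$. Consider the class of laws $F$ under which $F_0(X)$ has no atoms, and let $T_nF$ be the law of the minimizing point of $F_n-F_0$ for a sample from $F$. Classically $T_nF_0=F_0$. We ask how much this single point reveals about $F$. We prove that $T_n$ is a bijection of the class and that $d(F,H)^n\le 175\,n^7\,d(T_nF,T_nH)$ in total variation, which is sharp up to the polynomial factor. The Kullback–Leibler divergence satisfies $K(F_0,T_nF)\ge K(F_0,F)$, and up to a multiple no other smooth $\varphi$-divergence has this property. For the Hellinger affinity we find the best bound that does not depend on $n$. We also determine the fixed points of $T_n$ and the Fisher information of the minimizing point at $F_0$.

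**Mathematics Subject Classification.** 60E15, 62E10, 62E15, 62G30.

*Keywords and phrases.* Empirical process, argmin, Birnbaum–Pyke–Dwass theorem, information inequality, inverse problem.

## 1. Introduction

Fix a continuous distribution function $F_0$ and an integer $n\ge 2$. Observations $X_1,\dots,X_n$ are drawn independently from a law $F$, and their empirical distribution function $F_n$ is centered by $F_0$, whether or not $F=F_0$. The infimum of $F_n-F_0$ is its left-hand limit at the order statistic
$$\hat\tau_n=X_{r:n},\qquad r=\operatorname*{arg\,min}_{1\le i\le n}\Big\{\frac{i-1}{n}-F_0(X_{i:n})\Big\}.$$
Throughout, $F$ belongs to the class $\mathcal F$ of laws under which $F_0(X_1)$ has no atoms. This is the condition under which Ferger [6], Lemma A.1, shows that $r$ is a.s. unique. If $F_0$ is strictly increasing, $\mathcal F$ consists of all continuous laws. We use the same letter for a law and its distribution function, and we write $T_nF$ for the law of $\hat\tau_n$.

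For correct centering, the theorem of Birnbaum and Pyke [2] and Dwass [5] says that
$$T_nF_0=F_0. \tag{1.1}$$
For incorrect centering, Ferger [6] obtains tail bounds, consistency and a Poisson-type limit law for $\hat\tau_n$ under conditions on the minimum of $F-F_0$. In [7] he uses the location of the extremum to build goodness-of-fit tests.

By (1.1), the minimizing point looks under $F_0$ like an observation picked blindly. This raises two questions for fixed $n$. Can the selection rule conceal an incorrect centering, so that $\hat\tau_n$ is less informative than a blindly picked observation? And how much of $F$ can be recovered from the law of $\hat\tau_n$? The limit law in [6] involves only the behaviour of $F$ near one point, so one might expect the answer to be "very little". To our knowledge neither question has been studied.

Our main result is that all of $F$ can be recovered. The map $T_n:\mathcal F\to\mathcal F$ is a bijection, and with $d(F,H)=\sup_B|F(B)-H(B)|$ we have
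$$d(F,H)^n\le 175\,n^7\,d(T_nF,T_nH),\qquad F,H\in\mathcal F. \tag{1.2}$$
For every value of $d(F,H)$ there are pairs with $d(T_nF,T_nH)=d(F,H)^n$, so only the polynomial factor can be improved.

The first question is answered by two inequalities that do not depend on $n$. Let $K(F_0,F)=\int\log(dF_0/dF)\,dF_0$, with value $\infty$ unless $F_0\ll F$, and let $\rho(F)=\int\sqrt{dF\,dF_0}$ be the Hellinger affinity. Then
$$K(F_0,T_nF)\ge K(F_0,F),\qquad \rho(T_nF)^2\le\rho(F). \tag{1.3}$$
Thus one minimizing point is worth at least one observation in the sense of $K$, and two independent minimizing points are worth at least one observation in the sense of $\rho$. Both statements are optimal. We also show that $T_nF=F$ exactly when the law of $F_0(X_1)$ is invariant under the shift by $1/n$ modulo one.

The proofs run as follows. We wrap the sample around a circle and remove one observation. The other $n-1$ observations divide the circle into a record set of length $1/n$ and finitely many blocks. The removed observation is the minimizing point if it lies in the record set. Otherwise the minimizing point is the left end of its block. The constant length of the record set gives (1.3). The blocks give an identity which expresses a linear functional of $T_nF-T_nH$ as a sum of squares. This controls the contribution of the blocks to $T_nF-T_nH$. What remains is $F-H$ multiplied by a nonnegative weight, and dividing by the weight leads to (1.2).

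Several ingredients are known. The description of the record set is a form of the cycle lemma, see Takács [14], and the blocks are those of circular parking, see [1, 3]. The polynomial in Proposition 2.1 is that of Stanley and Pitman [13]. The closest predecessor of our results is in the theory of Volterra operators, of which $T_2$ is a continuum example. Ganikhodzhaev [8] proved that quadratic Volterra operators on a finite simplex are homeomorphisms, and his product Lyapunov functions are the quadratic prototype of the first inequality in (1.3). Beyond the quadratic case such operators remain surjective but need not be injective, see Mukhamedov and Saburov [11]. Our proof of surjectivity uses the same degree argument. Finally, inversion by concavity is familiar when a varying drift is added to a fixed noise, see Hotz and Miller [9] and, for a related use of convexity, Pimentel [12]. Here $F$ governs the noise as well as the drift.

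## 2. The exact distribution

The map $x\mapsto F_0(x)$ is inverted by the quantile function outside the preimage of a countable set, and this preimage is null for every member of $\mathcal F$. So the map carries $\mathcal F$ bijectively onto the atomless laws on $[0,1)$. It commutes with $T_n$ and preserves all distances and divergences used here. From now on, therefore, $F_0$ is the uniform law. We regard $[0,1)$ as the circle $\mathbb T=\mathbb R/\mathbb Z$.

Let $U_{k:n-1}$ be the order statistics of $n-1$ independent uniform variables, and put
$$V_n(v_1,\dots,v_{n-1})=P(U_{k:n-1}\le v_k,\ 1\le k\le n-1).$$
On $0\le v_1\le\dots\le v_{n-1}\le1$ this is a sum of multinomial probabilities, hence a polynomial.

**Proposition 2.1.** *For $F\in\mathcal F$ we have $T_nF(dx)=q_F(x)F(dx)$, where*
$$q_F(x)=nV_n\big(F[x,x+\tfrac1n),\dots,F[x,x+\tfrac{n-1}n)\big). \tag{2.1}$$
*The function $q_F$ is continuous, and*
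$$\int_0^1q_F(x)\,dx=1. \tag{2.2}$$
*Moreover, for every Borel set $B$,*
$$T_nF(B)\ge F(B)^n. \tag{2.3}$$

For a configuration $\omega=(x_1,\dots,x_m)$ in $[0,1)$ define
$$Z_\omega(t)=\frac1n\sum_{i=1}^m\lceil t-x_i\rceil-t,\qquad t\in\mathbb R.$$
Call $\omega$ *generic* if no two of its points are congruent modulo $1/n$. This holds a.s. under any product of atomless laws.

If $m=n$, then $Z_\omega$ has period one and equals $F_n(t-)-t$ on $[0,1]$. Its minimum is attained only at points of $\omega$. Since $Z_\omega(t)\equiv-t$ modulo $1/n$, a generic $\omega$ has exactly one minimizer on $\mathbb T$, and this is $\hat\tau_n$.

If $m=n-1$, then $Z_\omega(t+1)=Z_\omega(t)-1/n$. Hence the *record set*
$$R_\omega=\{t: Z_\omega(t)<Z_\omega(s)\text{ for all }s<t\}$$
has period one and can be viewed as a subset of $\mathbb T$. The following lemma is proved in the appendix.

**Lemma 2.2.** *Let $\omega$ be a generic configuration of $n-1$ points.*

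1. *The set $R_\omega$ has length $1/n$. Its complement is a disjoint union of arcs $J_i=(b_i,a_i]$, called blocks. Here the $b_i$ are the points of $\omega$ lying in $R_\omega$, and $a_i$ is the first return of $Z_\omega$ to the level $Z_\omega(b_i)$. Every block has length at least $1/n$.*
2. *A point $x$ lies in $R_\omega$ if and only if $[x,x+k/n)$ contains at least $k$ points of $\omega$ for $k=1,\dots,n-1$.*
3. *Put $\pi_\omega(y)=y$ on $R_\omega$ and $\pi_\omega(y)=b_i$ on $J_i$. If $(\omega,y)$ is generic, its minimizing point is $\pi_\omega(y)$.*

*Proof of Proposition 2.1.* Let $\omega=(X_1,\dots,X_{n-1})$. By symmetry and part 3,
$$P(\hat\tau_n\in B)=nP(X_n\in B\cap R_\omega)=\int_B nP(x\in R_\omega)\,F(dx).$$
By part 2 the integrand equals (2.1), which is continuous because $F$ is atomless. Part 1 and Fubini's theorem give (2.2). If all observations lie in $B$, so does $\hat\tau_n$, and this is (2.3). $\square$

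Next we compare two laws $F,H\in\mathcal F$. Put $\mu=F-H$ and $W(x)=\mu[0,x]$. The function $W$ is continuous on $\mathbb T$ and of bounded variation. Define
$$M_s=sF+(1-s)H,\qquad \Pi_m=\int_0^1M_s^{\otimes m}\,ds,\qquad \bar q=\int_0^1q_{M_s}\,ds.$$
We write $\bar E$ for expectation when $\omega$ has law $\Pi_{n-1}$, so that $\bar q(x)=n\Pi_{n-1}(x\in R_\omega)$. In the expansion of $\Pi_m$, a product with $k$ factors $F$ and $m-k$ factors $H$ has coefficient $k!(m-k)!/(m+1)!$. Comparing coefficients gives
$$F^{\otimes(n-1)}\le n\Pi_{n-1},\qquad H^{\otimes(n-1)}\le n\Pi_{n-1},\qquad \Pi_{n-1}\otimes F\le(n+1)\Pi_n. \tag{2.4}$$

**Proposition 2.3.** *For every bounded Borel function $\psi$,*
$$\int\psi\,d(T_nF-T_nH)=\int\psi\,\bar q\,d\mu+n\bar E\sum_i\psi(b_i)\,\mu(J_i). \tag{2.5}$$
*Furthermore,*
$$n\bar E\sum_i\mu(J_i)^2=-2\int W\,d(T_nF-T_nH). \tag{2.6}$$

*Proof.* The function $s\mapsto\int\psi\,dT_nM_s$ is a polynomial. The minimizing point is symmetric in the observations, so by Lemma 2.2(3) the derivative is
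$$n\iint\psi(\pi_\omega(y))\,\mu(dy)\,M_s^{\otimes(n-1)}(d\omega).$$
The inner integral equals $\int_{R_\omega}\psi\,d\mu+\sum_i\psi(b_i)\mu(J_i)$. Integration over $s$ yields (2.5).

Now take $\psi=W$. Since $\int_{\mathbb T}W\,dW=0$, the inner integral becomes
$$\sum_i\int_{J_i}\big(W(b_i)-W\big)\,dW=-\frac12\sum_i\big(W(a_i)-W(b_i)\big)^2 .$$
This proves (2.6). $\square$

**Corollary 2.4.** *For $F\in\mathcal F$ the following are equivalent:*

(a) *$F$ is invariant under the rotation by $1/n$;*

(b) *$q_F\equiv1$;*

(c) *$T_nF=F$.*

*Proof.* Under (a), $F[x,x+k/n)=k/n$ for all $x$ and $k$. So $q_F$ is constant, and (2.2) gives (b). Clearly (b) implies (c). In particular we recover (1.1).

Assume (c) and take $H=F_0$. The right side of (2.6) is then $-2\int W\,dW=0$. If $x_2,\dots,x_{n-1}$ lie in $(x_1+1/n,x_1+2/n)$, Lemma 2.2 shows that $(x_1,x_1+1/n]$ is a block. Hence (2.4) gives
$$0=n\bar E\sum_i\mu(J_i)^2\ge n^{-(n-2)}\int_0^1\big(W(x+\tfrac1n)-W(x)\big)^2dx .$$
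Thus $W$ has period $1/n$, which is (a). $\square$

## 3. Information inequalities

**Theorem 3.1.** *For every $F\in\mathcal F$,*
$$K(F_0,T_nF)=K(F_0,F)+\int_0^1\big(q_F-1-\log q_F\big)\,dx\ \ge\ K(F_0,F). \tag{3.1}$$
*If $K(F_0,F)<\infty$, equality holds exactly when $F$ is invariant under the rotation by $1/n$. Moreover,*
$$\rho(T_nF)^2\le\rho(F),\qquad d(F,F_0)^2\le4\,d(T_nF,F_0). \tag{3.2}$$

*Proof.* Let $f$ be the density of the absolutely continuous part of $F$, and write $q=q_F$. The absolutely continuous part of $T_nF$ has density $qf$. Therefore
$$K(F_0,T_nF)=-\int\log f\,dx-\int\log q\,dx,$$
where neither term can be $-\infty$. The first term is $K(F_0,F)$. By (2.2) the second is $\int(q-1-\log q)\,dx$. This integrand is nonnegative and vanishes only where $q=1$. The equality case follows from the continuity of $q$ and Corollary 2.4.

Since $\int q\,dx=1$ and $\int qf\,dx\le1$, Hölder's inequality with exponents $4,4,2$ gives
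$$\rho(T_nF)=\int q^{1/4}\,(qf)^{1/4}\,f^{1/4}\,dx\le\Big(\int\sqrt f\,dx\Big)^{1/2}=\rho(F)^{1/2}.$$
Finally, the standard bounds $1-\rho(F)\le d(F,F_0)\le\sqrt{1-\rho(F)^2}$ yield
$$d(F,F_0)^2\le1-\rho(T_nF)^4\le4\big(1-\rho(T_nF)\big)\le4\,d(T_nF,F_0).\qquad\square$$

Corollary 4.4 will show that the bound for $\rho$ is optimal. The next result shows that (3.1) singles out $K(F_0,\cdot)$. In particular its analogue fails for $K(\cdot,F_0)$, for the $\chi^2$-divergence and for the Hellinger distance.

**Proposition 3.2.** *Fix $n\ge2$, and let $\varphi\in C^2(0,\infty)$ be convex with $\varphi(1)=\varphi'(1)=0$. Suppose that*
$$\int\varphi(q_Ff)\,dx\ge\int\varphi(f)\,dx$$
*whenever $F$ has a density $f$ bounded away from $0$ and $\infty$. Then $\varphi(u)=\beta(u-1-\log u)$ for some $\beta\ge0$.*

The normalization at $1$ is no restriction, since adding an affine function to $\varphi$ changes both sides equally.

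*Proof.* Fix $a>1>b>0$ and a small $h>0$. Let $D=F-F_0$ be one of two tents. The first rises from $0$ to $h$ with slope $a-1$ and returns with slope $b-1$. The second falls to $-h$ with slope $b-1$ and returns with slope $a-1$. In both cases $D$ vanishes outside an arc $I$ of length $O(h)$, and $|I|<1/n$ for small $h$.

By Lemma A.1, $q_F=1-cD+O(h^2)$ on $I$, where $c=\sum_kc_{n,k}>0$. On the $n-1$ other translates $I+k/n$ we have $f=1$ and $q_F=1+O(h)$. Everywhere else $f=q_F=1$ by (2.1). With $\xi(u)=u\varphi'(u)$, Taylor's formula gives
$$\int\big(\varphi(q_Ff)-\varphi(f)\big)dx=-c\int_I\xi(f)D\,dx+O(h^3)=\mp\frac{ch^2}{2}\Big(\frac{\xi(a)}{a-1}-\frac{\xi(b)}{b-1}\Big)+O(h^3).$$
The two tents produce the two signs, so the bracket must vanish. Since $a$ and $b$ are arbitrary, $\xi(u)=\beta(u-1)$ for a constant $\beta$. Integration gives the formula for $\varphi$, and convexity gives $\beta\ge0$. $\square$

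## 4. Inversion of $T_n$

We keep the notation of Proposition 2.3 and write $M=M_{1/2}$. To solve (2.5) for $\mu$ we need to know that $\bar q$ is seldom small and that few points can start a block of small mass.

**Lemma 4.1.** *Let $p(x)=F[x,x+1/n)$. For all $t,\theta>0$ and $\nu\in\{F,H,M\}$,*
$$\nu(\bar q\le t)\le(nt)^{1/(n-1)},\qquad F(p<\theta)\le n\theta .$$

*Proof.* Let $S=\{\bar q\le t\}$ and $\nu\in\{F,H\}$. By (2.4), $q_\nu\le n\bar q$. So (2.3) gives
$$\nu(S)^n\le\int_Sq_\nu\,d\nu\le nt\,\nu(S).$$
This is the first bound for $F$ and $H$, and averaging gives it for $M$.

If $x\in[j/n,(j+1)/n)$ and $p(x)<\theta$, then $F[x,(j+1)/n)<\theta$. For each $j$ the set of such $x$ has $F$-measure at most $\theta$. Summing over $j$ gives the second bound. $\square$

**Proposition 4.2.** *Let $F,H\in\mathcal F$, $\varepsilon=d(F,H)$ and $\delta=d(T_nF,T_nH)$. Then $\varepsilon^n\le175\,n^7\delta$. For $n=2$ one even has $\varepsilon^2\le\delta$.*

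*Proof.* Assume $\varepsilon>0$. Let $S$ be the positive set of a Hahn decomposition of $\mu$. Then $\mu(S)=\varepsilon$, and $0\le\mu\le F$ on subsets of $S$.

First let $n=2$. Let $k(x,y)$ be the indicator that $x$ is the minimizing point of $(x,y)$. Then
$$T_2F(S)=F(S)^2+2\int_S\int_{S^c}k(x,y)\,F(dy)\,F(dx).$$
Replacing $F(dx)$ by $H(dx)$ does not increase the double integral. Replacing $F(dy)$ by $H(dy)$ afterwards increases it by at most $\varepsilon H(S)$. Hence
$$\delta\ge T_2F(S)-T_2H(S)\ge(H(S)+\varepsilon)^2-H(S)^2-2\varepsilon H(S)=\varepsilon^2 .$$

Now let $n\ge3$. For bounded $\psi$ we have $|\int\psi\,d(T_nF-T_nH)|\le\delta(\sup\psi-\inf\psi)$. Since $\sup W-\inf W\le\varepsilon$, identity (2.6) implies
$$n\bar E\sum_i\mu(J_i)^2\le2\varepsilon\delta. \tag{4.1}$$
Choose
$$\kappa=\frac1n\Big(\varepsilon\big(1-\tfrac1n\big)\Big)^{n-1}\ge\frac{\varepsilon^{n-1}}{en},\qquad\theta=\frac{\varepsilon}{2n^2},\qquad B=S\cap\{\bar q>\kappa\}\cap\{p\ge\theta\}.$$
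By Lemma 4.1,
$$\mu(B)\ge\varepsilon-\varepsilon\Big(1-\frac1n\Big)-\frac\varepsilon{2n}=\frac{\varepsilon}{2n}.$$
Let $\psi=1/\bar q$ on $B$ and $\psi=0$ elsewhere. Then $0\le\psi\le1/\kappa$ and $\int\psi\bar q\,d\mu=\mu(B)$. From (2.5), (4.1) and the Cauchy–Schwarz inequality we obtain
$$\frac{\varepsilon}{2n}\le\frac\delta\kappa+\sqrt{2\varepsilon\delta\,Q},\qquad Q:=n\bar E\sum_i\psi(b_i)^2. \tag{4.2}$$

It remains to bound $Q$. Blocks have length at least $1/n$, so $F(J_i)\ge\theta$ whenever $b_i\in B$. Consequently
$$\theta\sum_i\psi(b_i)^2\le\sum_i\psi(b_i)^2F(J_i)\le\int\psi(\pi_\omega(y))^2\,F(dy).$$
Take expectations, and use Lemma 2.2(3), the last inequality in (2.4) and $M_s\le2M$. This gives
$$Q\le\frac{n(n+1)}{\theta}\int_0^1\!\!\int\psi^2q_{M_s}\,dM_s\,ds\le\frac{2n(n+1)}{\theta}\int_{\{\bar q>\kappa\}}\frac{dM}{\bar q}.$$
By Lemma 4.1 again,
$$\int_{\{\bar q>\kappa\}}\frac{dM}{\bar q}=\int_\kappa^\infty\frac{M(\kappa<\bar q\le t)}{t^2}\,dt\le\frac{n-1}{n-2}\cdot\frac{(n\kappa)^{1/(n-1)}}{\kappa}=\frac{(n-1)^2}{n(n-2)}\cdot\frac\varepsilon\kappa\le\frac{4\varepsilon}{3\kappa}.$$
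Since $n+1\le4n/3$, we arrive at $Q\le64n^4/(9\kappa)$.

With $z=\delta/(\varepsilon\kappa)$, inequality (4.2) now yields
$$\frac1{2n}\le z+\frac{8\sqrt2}{3}\,n^2\sqrt z .$$
If $z<1/(64n^6)$, the right side would be less than $1/(64n^6)+\sqrt2/(3n)<1/(2n)$. Therefore
$$\delta\ge\frac{\varepsilon\kappa}{64n^6}\ge\frac{\varepsilon^n}{64e\,n^7},$$
and $64e<175$. $\square$

We can now prove the main result.

**Theorem 4.3.** *For every $n\ge2$ the map $T_n:\mathcal F\to\mathcal F$ is a bijection. It is a homeomorphism both for total variation and for uniform convergence of distribution functions. For all $F,H\in\mathcal F$,*
$$\frac{d(F,H)^n}{175\,n^7}\le d(T_nF,T_nH)\le n\,d(F,H). \tag{4.3}$$
*For every $\varepsilon\in[0,1]$ there are $F,H\in\mathcal F$ with $d(F,H)=\varepsilon$ and $d(T_nF,T_nH)=\varepsilon^n$.*

*Proof.* The lower bound in (4.3) is Proposition 4.2, and it shows that $T_n$ is injective. The upper bound follows from $d(F^{\otimes n},H^{\otimes n})\le n\,d(F,H)$.

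For the last assertion take atomless laws $P,P',P''$ on three disjoint subintervals of $(0,1/n)$, with $P$ on the leftmost one. Put $F=(1-\varepsilon)P+\varepsilon P'$ and $H=(1-\varepsilon)P+\varepsilon P''$. Under both laws $\hat\tau_n=X_{1:n}$. So $T_nF$ and $T_nH$ agree on the first interval and put their remaining mass $\varepsilon^n$ on disjoint intervals.

We next record two facts about weak convergence on $\mathbb T$.

(i) *If $F^{(m)}\to F$ in $\mathcal F$, then $T_nF^{(m)}\to T_nF$.* By Lemma 2.2, the index of the minimizing point is locally constant on the open set of generic configurations. This set has full $F^{\otimes n}$-measure, so the continuous mapping theorem applies.

(ii) *If $F^{(m)}\in\mathcal F$ and $T_nF^{(m)}\to G\in\mathcal F$, then $F^{(m)}$ converges to some $F\in\mathcal F$ with $T_nF=G$.* Let $F$ be any subsequential limit. For every open arc $I$, (2.3) and the portmanteau theorem give $F(I)^n\le G(I)$. So $F$ is atomless, and $T_nF=G$ by (i). By injectivity all subsequential limits agree, and compactness of $\mathbb T$ gives convergence.

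To prove surjectivity, fix $G\in\mathcal F$ and divide $[0,1)$ into intervals $A_1,\dots,A_m$ with $G(A_j)=1/m$. For a probability vector $u$ put
$$G_u=\sum_ju_j\,G(\,\cdot\mid A_j),\qquad\Phi(u)=\big(T_nG_u(A_j)\big)_{1\le j\le m}.$$
The map $\Phi$ is a polynomial self-map of the simplex, and $u_j=0$ implies $\Phi_j(u)=0$. So the linear homotopy from $\Phi$ to the identity maps the boundary into itself. Hence $\Phi$ has degree one and is onto; compare [11], Theorem 3.1. Choose $F^{(m)}=G_u$ with $\Phi(u)=(1/m,\dots,1/m)$. The distribution functions $T_nF^{(m)}$ and $G$ differ by at most $1/m$, so (ii) provides $F\in\mathcal F$ with $T_nF=G$.

Finally, (4.3) shows that $T_n$ is a homeomorphism in total variation. Facts (i) and (ii) show the same for weak convergence, which on $\mathcal F$ is uniform convergence by Pólya's theorem. $\square$

We may now prescribe the law of $\hat\tau_n$ at will. This shows that the inequality $\rho(T_nF)^2\le\rho(F)$ cannot be improved uniformly in $n$ at any value of $\rho(T_nF)$ in $(0,1)$.

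**Corollary 4.4.** *Let $0<a<1$, let $G$ be uniform on $[0,a]$, and put $F^{(n)}=T_n^{-1}G$. Then $\rho(T_nF^{(n)})^2=a$ for all $n$, and $\rho(F^{(n)})\to a$.*

*Proof.* Clearly $\rho(G)^2=a$, so $\rho(F^{(n)})\ge a$ by (3.2). By (2.3), $F^{(n)}$ is carried by $[0,a]$.

Put $D=F^{(n)}-F_0$ and $\eta_n=2e^{-2\sqrt n}$. The inequality $P(\sup|F_n-F|>t)\le2e^{-2nt^2}$ of Massart [10], with $t=n^{-1/4}$, shows that
$$D(\hat\tau_n)\le\min D+2n^{-1/4}$$
with probability at least $1-\eta_n$. Since $\hat\tau_n$ is uniform on $[0,a]$, for large $n$ there are points $x\in[0,\eta_n]$ and $y\in[a-\eta_n,a]$ at which $D\le\min D+2n^{-1/4}$. Thus $F^{(n)}[x,y]\le a+2n^{-1/4}$. Applying the Cauchy–Schwarz inequality on $[x,y]$ and on its complement in $[0,a]$ gives
$$\rho(F^{(n)})\le\sqrt{a(a+2n^{-1/4})}+\sqrt{2\eta_n}\to a.\qquad\square$$

We do not know whether the factor $175\,n^7$ in (4.3) can be replaced by $1$ for $n\ge3$, as it can for $n=2$.

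## 5. Applications in statistics

Suppose that $m$ independent batches of size $n$ are drawn from $F\in\mathcal F$, and that only the minimizing point of each batch is reported.

These reports suffice to estimate $F$. Let $G_m$ be their empirical law, convolved on $\mathbb T$ with the uniform law on $[0,1/m]$. Then $G_m\in\mathcal F$ and $G_m\to T_nF$ weakly a.s. Theorem 4.3 therefore gives the following.

**Corollary 5.1.** *For fixed $n$, $\sup_x|T_n^{-1}G_m(x)-F(x)|\to0$ a.s. as $m\to\infty$.*

For testing, recall Stein's lemma [4]. If $K(F_0,G)<\infty$, the best test of $F_0$ against $G$ at a fixed level in $(0,1)$, based on $m$ observations, has type II error $\exp\{-mK(F_0,G)+o(m)\}$. Suppose $K(F_0,F)<\infty$. Then $K(F_0,T_nF)\le nK(F_0,F)$ is finite as well, because $\hat\tau_n$ is a function of the sample. By (3.1), reporting the minimizing point never gives a smaller error exponent than reporting the first observation of each batch. The exponent is strictly larger unless $F$ is invariant under the rotation by $1/n$.

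Near $F_0$ the gain can be computed exactly. Put
$$c_{n,k}=\frac{n!}{n^{n-2}}\cdot\frac{k^{k-1}}{k!}\cdot\frac{(n-k)^{n-k-1}}{(n-k)!},\qquad\lambda_n(j)=\sum_{k=1}^{n-1}c_{n,k}\Big(1-\cos\frac{2\pi jk}{n}\Big). \tag{5.1}$$

**Theorem 5.2.** *Let $u$ be bounded and measurable with $\int_0^1u\,dx=0$ and Fourier coefficients $\hat u(j)$. If the observations have density $1+\vartheta u$, the Fisher information of $\hat\tau_n$ at $\vartheta=0$ is*
$$I_n(u)=\sum_{j\ne0}|\hat u(j)|^2\Big(1+\frac{\lambda_n(j)^2}{4\pi^2j^2}\Big). \tag{5.2}$$
*With $\mathrm J_1$ the Bessel function of order one,*
$$\lim_{n\to\infty}\frac{I_n(u)}{n}=2\pi\sum_{j\ne0}\mathrm J_1(\pi j)^2\,|\hat u(j)|^2 .$$

*Proof.* Let $U(x)=\int_0^xu(t)\,dt$. By Proposition 2.1 and Lemma A.1, the density of $\hat\tau_n$ is $1+\vartheta(u+LU)+O(\vartheta^2)$, uniformly in $x$. Hence $I_n(u)=\int(u+LU)^2dx$. The function $LU$ has mean zero. Since $c_{n,k}=c_{n,n-k}$, its $j$-th Fourier coefficient for $j\ne0$ is $-\lambda_n(j)\hat u(j)/(2\pi ij)$. Parseval's identity gives (5.2). The limit follows from Lemma A.2 and dominated convergence. $\square$

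The whole sample has information $n\int u^2dx$. Thus for $u(x)=\cos2\pi x$ the single point $\hat\tau_n$ retains asymptotically the fraction $2\pi \mathrm J_1(\pi)^2\approx0.509$ of the information in all $n$ observations. At the other extreme, $\lambda_n(j)=0$ exactly when $n$ divides $j$. In these directions $\hat\tau_n$ carries the information of one observation, as Corollary 2.4 predicts.

## Appendix

Here we prove the combinatorial lemma of Section 2 and the two computations used in Sections 3 and 5.

*Proof of Lemma 2.2.* Write $Z=Z_\omega$ and extend $\omega$ periodically to $\mathbb R$. The function $Z$ is left-continuous, has slope $-1$, and jumps upwards by $1/n$ immediately after each point of $\omega$. Also $Z(t)\to\mp\infty$ as $t\to\pm\infty$.

(1) For every level $c$, the point $t_c=\inf\{t:Z(t)\le c\}$ is the only point of $R_\omega$ with $Z(t_c)=c$. Moreover $t_{c-1/n}=t_c+1$. Now $t\equiv x$ modulo $1/n$ is equivalent to $Z(t)\equiv-x$ modulo $1/n$. So for every $x\in\mathbb T$ exactly one of the $n$ points $x+k/n$ lies in $R_\omega$. Hence $R_\omega$ has length $1/n$.

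Starting from a point of $R_\omega$, one stays in $R_\omega$ up to and including the first point $b$ of $\omega$ that is reached. After $b$, the function $Z$ exceeds $Z(b)$ until its first return $a$ to that level. Thus $(b,a]$ does not meet $R_\omega$. The length $a-b$ is a positive multiple of $1/n$, and it is less than one because $Z(b+1)<Z(b)$. By genericity $a$ is not a point of $\omega$, so the points just after $a$ belong to $R_\omega$ again. Repeating the argument gives the decomposition.

(2) Since $Z(t+1)=Z(t)-1/n$, we have $x\in R_\omega$ if and only if $Z(t)>Z(x)-1/n$ for all $t\in(x,x+1)$. This says that
$$\#\big(\omega\cap[x,t)\big)+1>n(t-x)\qquad\text{for all }t\in(x,x+1).$$
The left side is a nondecreasing positive integer. So it suffices to test $t=x+k/n$ for $1\le k\le n-1$.

(3) On the full period $(y-1,y]$ we have $Z_{(\omega,y)}=Z$. By (1), the last point of $R_\omega$ not exceeding $y$ lies in this interval and minimizes $Z$ on $(-\infty,y]$. That point is $\pi_\omega(y)$. $\square$

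**Lemma A.1.** *Let $F\in\mathcal F$, and regard $D=F-F_0$ as a function on $\mathbb T$. Then*
$$q_F(x)=1+LD(x)+O\big(\sup|D|^2\big),\qquad LD(x):=\sum_{k=1}^{n-1}c_{n,k}\big(D(x+\tfrac kn)-D(x)\big),$$
*where the implied constant depends only on $n$.*

*Proof.* The arguments of the polynomial in (2.1) are $v_k=k/n+D(x+k/n)-D(x)$. At $v^0=(1/n,\dots,(n-1)/n)$ we have $V_n(v^0)=1/n$ by Corollary 2.4. So it suffices to show that $n\,\partial_kV_n(v^0)=c_{n,k}$.

The derivative $\partial_kV_n(v^0)$ is the density of $U_{k:n-1}$ at $k/n$, multiplied by the conditional probability of the other constraints. Given $U_{k:n-1}=k/n$, the smaller and the larger points form independent uniform samples on $[0,k/n]$ and $[k/n,1]$, of sizes $k-1$ and $n-k-1$. The identity $V_n(v^0)=1/n$, with $k$ and $n-k$ in place of $n$, shows that they meet their constraints with probabilities $1/k$ and $1/(n-k)$. This is trivially true for an empty sample. Hence
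$$n\,\partial_kV_n(v^0)=n(n-1)\binom{n-2}{k-1}\Big(\frac kn\Big)^{k-1}\Big(1-\frac kn\Big)^{n-k-1}\frac1{k(n-k)}=c_{n,k}.\qquad\square$$

**Lemma A.2.** *There is an absolute constant $C$ such that $\lambda_n(j)\le C|j|\sqrt n$. For fixed $j$,*
$$\lambda_n(j)/\sqrt n\to(2\pi)^{3/2}\,|j\,\mathrm J_1(\pi j)|.$$

*Proof.* Put $v=k/n$. By Stirling's formula,
$$c_{n,k}=r_{n,k}\,(2\pi n)^{-1/2}\big(v(1-v)\big)^{-3/2},$$
where $r_{n,k}$ is bounded and tends to one as $\min(k,n-k)\to\infty$. Also $1-\cos2\pi jv\le4\pi|j|\,v(1-v)$. So $\lambda_n(j)/\sqrt n$ is a Riemann sum whose terms are dominated by a constant times $|j|(v(1-v))^{-1/2}$. This gives the bound, and it gives convergence to
$$\frac1{\sqrt{2\pi}}\int_0^1\frac{1-\cos2\pi jv}{(v(1-v))^{3/2}}\,dv .$$
Substitute $v=(1+w)/2$ and integrate by parts, using the primitive $w/\sqrt{1-w^2}$ of $(1-w^2)^{-3/2}$. The boundary terms vanish, and the integral becomes
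$$4\pi j(-1)^{j+1}\int_{-1}^1\frac{w\sin\pi jw}{\sqrt{1-w^2}}\,dw=4\pi^2j(-1)^{j+1}\mathrm J_1(\pi j).$$
The last step uses $\mathrm J_1=-\mathrm J_0'$ and $\mathrm J_0(z)=\pi^{-1}\int_{-1}^1(1-w^2)^{-1/2}\cos zw\,dw$. $\square$
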